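\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Critical dimensions for insensitizing controls]{Critical dimensions for insensitizing controls of stochastic parabolic equations with dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study how far the restrictions on the data can be relaxed in the insensitizing control problem for forward linear stochastic parabolic equations with dynamic boundary conditions. The answer depends on the dimension $d$ of the observation set. We first construct, for the equation without potentials, a small deterministic noise coefficient such that, if $d\leq2$, one localized drift control insensitizes all square integrable initial data and sources. If $d\geq3$, we prove that no bounded adapted coefficients allow all such initial data to be insensitized, even with additional controls in the diffusion terms. Next, we find the optimal exponents for the most favorable coefficients. With drift and diffusion controls, the Sobolev regularity required of the initial data is $d/2-1$ for $2\leq d\leq4$. With a drift control alone, acting away from some point of the $d$-dimensional part of the observation set, the usual weight $\exp(M/t)$ on the sources can be lowered to $t^{-\max\{0,d/4-1\}}$, and this exponent is optimal among nonnegative ones. Finally, in the same geometry, we show that an exponential weight is necessary when the coefficients vanish.
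\end{abstract}
\maketitle

\section{Introduction and Main Results}
An insensitizing control makes a given energy functional stationary with respect to unknown perturbations of the initial state. For parabolic equations, the existence theorems usually carry two restrictions: the unperturbed initial state is zero, and the source vanishes exponentially fast at the initial time. In this paper, we ask how much of these restrictions is needed for stochastic parabolic equations with dynamic boundary conditions. We show that a multiplicative noise can remove both of them in low dimensions, and we prove lower bounds that hold for every bounded noise coefficient.

Let us fix the notation. Let $T>0$, and let $G\subset\mathbb{R}^N$, $N\geq2$, be a bounded domain with $C^\infty$ boundary $\Gamma$. The control region $G_0\subset G$ is open and nonempty. The observation regions $\OO\subset G$ and $\OO_\Gamma\subset\Gamma$ are open and not both empty. They need not meet $G_0$. We write
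$$Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad Q_0=(0,T)\times G_0 .$$
Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}_{t\geq0}$. The subscript $\mathcal F$ indicates a space of adapted processes. Since $\mathcal F_0$ is trivial, initial data are deterministic. The state space is $\LL=L^2(G,dx)\times L^2(\Gamma,d\sigma)$.

We consider the equation
\begin{equation}\label{state}
\begin{cases}
dy-\Delta y\,dt=(\xi_1+a_1y+\chi_{G_0}u)\,dt+(a_2y+v_1)\,dW(t)&\text{in }Q,\\
dy_\Gamma-\Delta_\Gamma y_\Gamma\,dt+\partial_\nu y\,dt=(\xi_2+b_1y_\Gamma)\,dt+(b_2y_\Gamma+v_2)\,dW(t)&\text{on }\Sigma,\\
y_\Gamma=y|_\Gamma&\text{on }\Sigma,\\
(y,y_\Gamma)|_{t=0}=Y_0+(\tau_1\widehat y_0,\tau_2\widehat y_{0,\Gamma}).
\end{cases}
\end{equation}
By \emph{coefficients} we always mean
$$a_1,a_2\in L^\infty_{\mathcal F}(0,T;L^\infty(G)),\qquad b_1,b_2\in L^\infty_{\mathcal F}(0,T;L^\infty(\Gamma)).$$
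The data are $Y_0\in\LL$ and $\xi=(\xi_1,\xi_2)\in L^2_{\mathcal F}(0,T;\LL)$. The controls are $u\in L^2_{\mathcal F}(0,T;L^2(G_0))$ and $v=(v_1,v_2)\in L^2_{\mathcal F}(0,T;\LL)$. The energy functional is
\begin{equation*}
\Phi=\frac12\E\int_0^T\!\!\int_{\OO}|y|^2\,dx\,dt+\frac12\E\int_0^T\!\!\int_{\OO_\Gamma}|y_\Gamma|^2\,d\sigma\,dt .
\end{equation*}

\begin{df}
The controls $(u,v)$ insensitize the data $(Y_0,\xi)$ if
\begin{equation}\label{ins}
\frac{\partial\Phi}{\partial\tau_1}\bigg|_{\tau_1=\tau_2=0}=\frac{\partial\Phi}{\partial\tau_2}\bigg|_{\tau_1=\tau_2=0}=0
\end{equation}
for every unit vector $(\widehat y_0,\widehat y_{0,\Gamma})\in\LL$. If such controls exist, the data are called insensitizable.
\end{df}

Baroun, Boulite, Elgrou and Oukdach \cite[Theorem 1.1]{BBEO} proved the following. If $G_0\cap\OO\neq\emptyset$, then for any coefficients there is $M>0$ such that the data are insensitizable whenever
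\begin{equation}\label{known}
Y_0=0\qquad\text{and}\qquad \exp(M/t)\,\xi\in L^2_{\mathcal F}(0,T;\LL).
\end{equation}
To describe how far \eqref{known} can be weakened, we set
$$(\mathcal S,d)=\begin{cases}(\OO,N)&\text{if }\OO\neq\emptyset,\\(\OO_\Gamma,N-1)&\text{if }\OO=\emptyset,\end{cases}
\qquad s_d=\max\Big\{0,\frac d2-1\Big\},\qquad m_d=\max\Big\{0,\frac d4-1\Big\}.$$
We denote by $\HH^s$ the bulk-surface Sobolev scale of Section \ref{sec2}, for which $\HH^0=\LL$. Our first main result is an example.

\begin{thm}\label{thmA}
Let $a_1=b_1=0$ and $\varepsilon\in(0,1]$. There exist deterministic functions $a_2,b_2$ and a constant $C>0$, depending on $G$, $G_0$, $\OO$, $\OO_\Gamma$, $T$ and $\varepsilon$, with the following properties. The functions $a_2,b_2$ are bounded by $\varepsilon$, smooth for $t>0$, and zero for $t\geq\varepsilon$. All data with
$$Y_0\in\HH^{s_d}\qquad\text{and}\qquad t^{-m_d}\xi\in L^2_{\mathcal F}(0,T;\LL)$$
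are insensitized by controls satisfying
\begin{equation}\label{cost}
|u|_{L^2_{\mathcal F}(0,T;L^2(G_0))}+|v|_{L^2_{\mathcal F}(0,T;\LL)}\leq C\Big(|Y_0|_{\HH^{s_d}}+|t^{-m_d}\xi|_{L^2_{\mathcal F}(0,T;\LL)}\Big).
\end{equation}
Moreover, $u=\eta\,\chi_{(T/2,T)}(t)$ for a real $\mathcal F_{T/2}$-measurable random variable $\eta$, and $v=0$ if $d\leq3$ or $Y_0=0$.
\end{thm}

Our second main result gives lower bounds for all coefficients, including random ones.

\begin{thm}\label{thmB}
Let the coefficients be arbitrary.
\begin{enumerate}[(i)]
\item If $0\leq s<\min\{1,s_d\}$, then the set of $Y_0\in\HH^s$ for which $(Y_0,0)$ is insensitizable is meagre in $\HH^s$. This includes the case $G_0=G$.
\item If $0\leq m<m_d$ and $\mathcal S\not\subset\overline{G_0}$, then there is a source with $t^{-m}\xi\in L^2_{\mathcal F}(0,T;\LL)$ such that $(0,\xi)$ is not insensitizable with $v=0$.
\end{enumerate}
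\end{thm}

The two theorems immediately yield the following thresholds.

\begin{cor}\label{cor}
Let $s,m\geq0$.
\begin{enumerate}[(i)]
\item There are coefficients for which $(Y_0,0)$ is insensitizable for every $Y_0\in\LL$ if and only if $d\leq2$. For $d\leq4$, there are coefficients for which it is insensitizable for every $Y_0\in\HH^s$ if and only if $s\geq s_d$.
\item Let $\mathcal S\not\subset\overline{G_0}$. There are coefficients for which $(0,\xi)$ is insensitizable with $v=0$ whenever $t^{-m}\xi\in L^2_{\mathcal F}(0,T;\LL)$ if and only if $m\geq m_d$. In particular, $m=0$ is possible if and only if $d\leq4$.
\end{enumerate}
\end{cor}

The last result shows that the choice of the noise in Theorem \ref{thmA} matters.

\begin{thm}\label{thmC}
\begin{enumerate}[(i)]
\item Assume that all coefficients vanish and that $\OO\cup\OO_\Gamma\not\subset\overline{G_0}$. Then there are $M_0>0$ and a deterministic source with $\exp(M_0/t)\xi\in L^2(0,T;\LL)$ such that $(0,\xi)$ is not insensitizable.
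\item Assume that $d=2$, and that $(a_1,b_1)$ and $(a_2,b_2)$ are deterministic and belong to $C([0,T];\LL)$. Then the set of $Y_0$ for which $(Y_0,0)$ is insensitizable is meagre in $\LL$.
\end{enumerate}
\end{thm}

The insensitizing problem goes back to Lions \cite{Lions}, and its approximate version to Bodart and Fabre \cite{BF}. For the deterministic heat equation, de Teresa \cite{Teresa} obtained exact controls under conditions of the type \eqref{known}, and showed that some square integrable initial data cannot be insensitized. De Teresa and Zuazua \cite{TZ} found classes of insensitizable initial data under geometric restrictions. They also found configurations in which even the first eigenfunction is not insensitizable. These two papers are the closest predecessors of our results on initial data. For the necessity of exponential weights in observability inequalities for a single heat equation, see \cite{BHT} and the references therein. Deterministic insensitizing problems with dynamic boundary conditions are treated in \cite{SCM,ZYG}.

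In the stochastic setting, Dirichlet conditions were studied in \cite{Liu,YS} and dynamic ones in \cite{BBEO}. The later works \cite{BEMR,BER} cover anisotropic operators, gradient observations and coupled systems, still under \eqref{known}. We know of no earlier example in which all square integrable initial data can be insensitized for a functional that observes from time zero, and of no earlier obstruction valid for all bounded adapted coefficients.

The idea that multiplicative noise moves energy from high to low frequencies appears in the work of Hairer and Rosati \cite{HR} on long-time behavior. We use such a transfer near $t=0$, with a single Brownian motion. We also borrow three known techniques: the Gaussian sign argument from proofs of Grothendieck's inequality \cite{Pisier,Rietz}, the trace moment method for random matrices (see \cite{Tropp}), and Davies' exponential weights \cite{Davies}. No Carleman estimate is used.

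Let us comment on the statements.

\begin{rmk}
The condition $d\leq2$ covers every planar configuration, and also boundary observation in a three-dimensional domain. In these cases Theorem \ref{thmA} needs no restriction on the data, no overlap of the regions and no diffusion control. The obstruction of \cite{Teresa}, which is recalled for \eqref{state} in \cite[Remark 1.1]{BBEO}, therefore extends to all coefficients exactly when $d\geq3$. The gain of one dimension for boundary observation uses the evolution equation and the noise on $\Gamma$.
\end{rmk}

\begin{rmk}
The geometric hypothesis of Theorem \ref{thmC}(i) holds whenever $G_0\Subset G$ and $\OO_\Gamma\neq\emptyset$. In that setting, a theorem valid for all coefficients cannot have the weight $\exp(Mt^{-\alpha})$, $\alpha<1$, in place of the one in \eqref{known}. This is so even if $\OO\subset G_0$.
\end{rmk}

\begin{rmk}
The exponents can be guessed from the following informal count. The set $\mathcal S$ carries about $k^d$ perturbations of frequency $k$, and each lives for a time $k^{-2}$. A bounded noise coefficient can transfer on average a fraction $k^{-2-d}$ of their energy to low frequencies, where the control can use it. Insensitizing all initial data requires a fraction $k^{-4}$, and insensitizing all sources requires $k^{-6}$.
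\end{rmk}

The rest of the paper is arranged as follows. Section \ref{sec2} contains the functional setting. Section \ref{sec3} reduces the problem to inequalities for an adjoint system. In Section \ref{sec4}, we construct the oscillating function behind the example. In Section \ref{sec5}, we estimate high-frequency solutions for arbitrary coefficients. The three theorems are proved in Section \ref{sec6}, and Section \ref{sec7} lists some open problems.

\section{Functional setting and basic estimates}\label{sec2}
In this section, we collect the properties of the bulk-surface operator and of the stochastic equations that will be used later. We identify $\LL$ with $L^2(\overline G,dx+d\sigma)$, and denote its inner product and norm by $\langle\cdot,\cdot\rangle$ and $|\cdot|$. The boundary component of $f\in\LL$ is $f_\Gamma$. The supremum, operator and Hilbert--Schmidt norms are $|\cdot|_\infty$, $\|\cdot\|$ and $\|\cdot\|_{\HS}$. The pairs
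$$a=(a_1,b_1),\qquad\beta=(a_2,b_2),\qquad\chi=(\chi_{\OO},\chi_{\OO_\Gamma})$$
act on $\LL$ by multiplication. The letters $c,C$ denote positive constants that may change from line to line.

For $l=1,2$, let $\mathbb H^l=\{(f,f_\Gamma)\in H^l(G)\times H^l(\Gamma):f_\Gamma=f|_\Gamma\}$. The operator
$$Af=(-\Delta f,\,-\Delta_\Gamma f_\Gamma+\partial_\nu f),\qquad D(A)=\mathbb H^2,$$
is self-adjoint and nonnegative, with compact resolvent. Its quadratic form is $\int_G|\nabla f|^2dx+\int_\Gamma|\nabla_\Gamma f_\Gamma|^2d\sigma$ on $\mathbb H^1$; see \cite{MMS}. Put $\Lambda=I+A$, and let $(e_j)$ be an orthonormal basis with $\Lambda e_j=\lambda_je_j$, so that $\lambda_j\geq1$. For $s\in\mathbb R$, the space $\HH^s$ is defined by the norm
$$|f|_s^2=\sum_j\lambda_j^s\langle f,e_j\rangle^2 .$$
Thus $\HH^1=\mathbb H^1$ and $\HH^2=\mathbb H^2$. Elliptic regularity, applied alternately on $\Gamma$ and in $G$, gives the continuous embeddings $\HH^{2l}\subset H^{2l}(G)\times H^{2l}(\Gamma)$, $l\in\mathbb N$. We also fix an orthonormal basis $(h_j)$ of $L^2(\Gamma)$ with $(I-\Delta_\Gamma)h_j=\mu_jh_j$.

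\begin{lm}\label{spec}
For $L\geq1$, we have the pointwise bounds
\begin{equation}\label{weyl}
\sum_{\lambda_j\leq L}e_j^2\leq CL^{N/2},\qquad\sum_{\lambda_j\leq L}\chi e_j^2\leq CL^{d/2},\qquad\sum_{\mu_j\leq L}h_j^2\leq CL^{(N-1)/2}.
\end{equation}
Consequently, $\#\{j:\lambda_j\leq L\}\leq CL^{N/2}$, and $\|\chi e^{-tA}\|_{\HS}^2\leq Ct^{-d/2}$ for $0<t\leq T$.
\end{lm}
\begin{proof}
Let $f$ be a combination of the $e_j$ with $\lambda_j\leq L$. Let $X$ be $G$ or $\Gamma$, and put $\theta=\dim X/(4N)$. The Gagliardo--Nirenberg inequality gives
$$|f|_{L^\infty(X)}\leq C|f|_{L^2(X)}^{1-\theta}|f|_{H^{2N}(X)}^{\theta}\leq CL^{\dim X/4}|f|.$$
Taking the supremum over $|f|\leq1$, we get $\sum_{\lambda_j\leq L}e_j^2\leq CL^{\dim X/2}$ on $X$. This proves the first two bounds, and the third is proved in the same way. The consequences follow by integration over $\overline G$ and summation over dyadic ranges of $\lambda_j$.
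\end{proof}

\begin{lm}\label{pos}
If $f\in\LL$ is nonnegative and nonzero, then $w(t)=e^{-tA}f$ is smooth and strictly positive on $(0,\infty)\times\overline G$.
\end{lm}
\begin{proof}
Smoothness follows from the embeddings above. Taking absolute values preserves $\mathbb H^1$ and the quadratic form, so $w\geq0$ by the Beurling--Deny criterion. Also, $\langle w(t),1\rangle=\langle f,1\rangle>0$. The strong maximum principle therefore excludes zeros in $(0,\infty)\times G$. At a zero on $(0,\infty)\times\Gamma$, we would have $\partial_tw=0$, $\Delta_\Gamma w\geq0$ and, by Hopf's lemma, $\partial_\nu w<0$. This contradicts $\partial_tw=\Delta_\Gamma w-\partial_\nu w$.
\end{proof}

We now consider the forward and backward equations
\begin{align}
dq+Aq\,dt&=aq\,dt+\beta q\,dW(t),& q(0)&=q_0\in\LL,\label{q}\\
dp-Ap\,dt&=-(ap+\beta P+F)\,dt+P\,dW(t),& p(T)&=0,\label{p}
\end{align}
where $F\in L^2_{\mathcal F}(0,T;\LL)$. By \cite[Theorems 2.1 and 2.2]{BBEM}, equations \eqref{state}, \eqref{q} and \eqref{p} have unique weak solutions, with
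$$y,q,p\in L^2_{\mathcal F}(\Omega;C([0,T];\LL))\cap L^2_{\mathcal F}(0,T;\mathbb H^1),\qquad P\in L^2_{\mathcal F}(0,T;\LL).$$
The forward solutions satisfy Duhamel's formula. For $0\leq t'\leq t\leq T$, put $r(t)=q(t)-e^{-(t-t')A}q(t')$. It\^o's formula for the squared norm and Gronwall's lemma give
\begin{align}
\E|q(t)|^2+\E\int_{t'}^t|q(\tau)|_1^2\,d\tau&\leq C\,\E|q(t')|^2,\label{en1}\\
\E|r(t)|^2+\E\int_{t'}^t|r(\tau)|_1^2\,d\tau&\leq C(t-t')\,\E|q(t')|^2,\label{en2}\\
\E\int_0^T\big(|p|^2+|P|^2\big)\,dt&\leq C\,\E\int_0^T|F|_{-1}^2\,dt.\label{en3}
\end{align}
For \eqref{en3}, one uses $2|\langle F,p\rangle|\leq|F|_{-1}^2+|p|_1^2$. These constants depend only on $T$ and on upper bounds for $|a|_\infty$ and $|\beta|_\infty$.

\section{Reduction to the adjoint system}\label{sec3}
This section translates \eqref{ins} into conditions on \eqref{q}--\eqref{p}. From now on, $(p,P)$ is the solution of \eqref{p} with $F=\chi q$, and $y$ is the $\LL$-valued solution of \eqref{state} with $\tau_1=\tau_2=0$. The first proposition is the usual duality; compare \cite[Sections 3 and 5]{BBEO}.

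\begin{prop}\label{red}
Condition \eqref{ins} holds if and only if $\E\int_0^T\langle\chi y,q\rangle\,dt=0$ for every $q_0\in\LL$. Moreover,
\begin{gather}
\E\int_0^T\langle\chi y,q\rangle\,dt=\langle Y_0,p(0)\rangle+\E\int_0^T\big(\langle\xi,p\rangle+\langle v,P\rangle\big)\,dt+\E\int_{Q_0}up\,dx\,dt,\label{dual}\\
\E\langle p(t),q(t)\rangle=\E\int_t^T|\chi q(\tau)|^2\,d\tau,\qquad0\leq t\leq T.\label{pq}
\end{gather}
\end{prop}
\begin{proof}
The state is affine in $(\tau_1,\tau_2)$. Its two partial derivatives solve \eqref{q} with $q_0=(\widehat y_0,0)$ and $q_0=(0,\widehat y_{0,\Gamma})$, and such vectors span $\LL$. This proves the first claim. The two identities follow from It\^o's formula for $\langle y,p\rangle$ and $\langle q,p\rangle$.
\end{proof}

\begin{prop}\label{nec}
Let $\mathcal X$ be a Banach space of data, continuously embedded in $\LL\times L^2_{\mathcal F}(0,T;\LL)$. Define $\ell_{q_0}(Y_0,\xi)=\langle Y_0,p(0)\rangle+\E\int_0^T\langle\xi,p\rangle\,dt$. If the insensitizable data are not meagre in $\mathcal X$, then
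\begin{equation}\label{obs}
\|\ell_{q_0}\|_{\mathcal X'}^2\leq C\Big(\E\int_{Q_0}p^2\,dx\,dt+\E\int_0^T|P|^2\,dt\Big)\qquad\text{for all }q_0\in\LL.
\end{equation}
If the data insensitizable with $v=0$ are not meagre, then \eqref{obs} holds without the term in $P$.
\end{prop}
\begin{proof}
Consider the functionals $\ell_{q_0}$ for which the relevant bracket in \eqref{obs} is at most one. By \eqref{dual}, their values at insensitizable data are bounded by the norm of the corresponding controls. By the Banach--Steinhaus theorem, they form a bounded subset of $\mathcal X'$. We conclude by homogeneity.
\end{proof}

\begin{rmk}\label{cap}
The restrictions $s<1$ and $v=0$ in Theorem \ref{thmB} cannot be omitted. Indeed, for $a=0$ and $\beta=1$, one checks that
$$p(t)=P(t)=e^{W(t)-t/2}\int_t^Te^{(\tau-t)(I-A)}\chi e^{-\tau A}q_0\,d\tau.$$
By \eqref{dual}, any $(0,\xi)$ is then insensitized by $u=0$, $v=-\xi$. If also $\OO=G$ and $\OO_\Gamma=\Gamma$, the integral acts diagonally on $(e_j)$. Its $j$th multiplier is comparable to $\lambda_j^{-1}$ for $0\leq t\leq T/(2\lambda_j)$. Hence $|p(0)|_{-1}^2\leq C|q_0|_{-3}^2\leq C\E\int_0^T|P|^2dt$. By the Riesz theorem and \eqref{dual}, $(Y_0,0)$ is insensitizable for every $Y_0\in\HH^1$, in any dimension.
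\end{rmk}

\section{An oscillating function and the needed observability inequality}\label{sec4}
In this section, we construct a bounded function $g$ such that the scalar signal $\langle g(t),q(t)\rangle$ controls $\chi q$ with a polynomial weight. Throughout the section, $a=0$ and
$$t_0=\min\{\varepsilon,T/4\},\qquad t_n=2^{-n}t_0,\qquad I_n=(t_{n+1},t_n),\qquad n\geq0.$$

\subsection{Bounded functions that reproduce a quadratic form}
The following lemma is the classical Gaussian sign argument; see \cite{Pisier,Rietz}.

\begin{lm}\label{sign}
Let $\psi_1,\dots,\psi_J\in\LL$ satisfy $\sum_i\psi_i^2\leq D$ pointwise, where $D>0$. There is a measurable $1$-periodic map $\varphi:\mathbb R\to\LL$ such that $|\varphi|_\infty\leq1$ and
$$\sum_{i=1}^J\langle\psi_i,f\rangle^2\leq\frac{\pi D}2\int_0^1\langle\varphi(\theta),f\rangle^2\,d\theta\qquad\text{for all }f\in\LL.$$
\end{lm}
\begin{proof}
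Choose a Borel map $z:[0,1)\to\mathbb R^J$ that sends Lebesgue measure to the standard Gaussian measure, and extend it periodically. Define
$$\varphi(\theta)=\Big(D^{-1}\sum_i\psi_i^2\Big)^{1/2}\operatorname{sign}\Big(\sum_iz_i(\theta)\psi_i\Big).$$
By rotation invariance, $\int_0^1z_i(\theta)\varphi(\theta)\,d\theta=(2/(\pi D))^{1/2}\psi_i$. The functions $z_i$ are orthonormal in $L^2(0,1)$. The claim is Bessel's inequality for $\theta\mapsto\langle\varphi(\theta),f\rangle$.
\end{proof}

For a parameter $K\geq1$, we introduce the quadratic forms
\begin{equation}\label{Bn}
\begin{aligned}
B_n(f)={}&t_n^{N/2}\sum_{\lambda_j\leq K/t_n}\langle f,e_j\rangle^2+t_n^{(N-1)/2}\sum_{\mu_j\leq K/t_n}\langle f,(0,h_j)\rangle^2\\
&+t_n^{1/2}\sum_{\lambda_j\leq1/t_n}\lambda_j^{(1-d)/2}\langle f,\chi e_j\rangle^2 .
\end{aligned}
\end{equation}
By \eqref{weyl}, we have
$$\sum_{\lambda_j\leq1/t_n}\lambda_j^{(1-d)/2}\chi e_j^2\leq C\sum_{1\leq2^i\leq1/t_n}2^{i/2}\leq Ct_n^{-1/2}.$$
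Using \eqref{weyl} also for the other two sums, we see that Lemma \ref{sign} applies to $B_n$ with $D$ independent of $n$. We obtain $1$-periodic maps $\varphi_n$ with $|\varphi_n|_\infty\leq1$ and a constant $C_K$ such that
\begin{equation}\label{dom}
B_n(f)\leq C_K\int_0^1\langle\varphi_n(\theta),f\rangle^2\,d\theta,\qquad B_n(f)\leq C_K|f|^2 .
\end{equation}

\subsection{Observability inequality}
For a solution of \eqref{q}, we write
$$\mathcal B=\sum_{n\geq0}\E\int_{I_n}B_n(q)\,dt,\qquad X=\E\int_0^{t_0}t^{N/2}|q|^2\,dt,\qquad X_\Gamma=\E\int_0^{t_0}t^{(N-1)/2}|q_\Gamma|^2_{L^2(\Gamma)}\,dt.$$
These quantities are finite. Put also $E_n=\E|q(t_{n+3})|^2$. Applying \eqref{en1} with $t'\in I_{n+3}$, we get
\begin{equation}\label{En}
\sum_{n\geq0}t_n^{1+N/2}E_n\leq CX.
\end{equation}

\begin{lm}\label{abs}
There is $K\geq1$ such that $X+X_\Gamma\leq2\mathcal B$ for all $q_0\in\LL$ and all $\beta$ with $|\beta|_\infty\leq1$.
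\end{lm}
\begin{proof}
The constants in this proof are independent of $K$ and $\beta$. From \eqref{en1} and \eqref{En},
\begin{equation}\label{grad1}
\sum_nt_n^{1+N/2}\,\E\int_{I_n}|q|_1^2\,dt\leq CX.
\end{equation}

On the boundary, we need an estimate that is better by a factor $t_n^{1/2}$. On $J_n=(t_{n+2},t_n)$, write $q=w+r$, where $w(t)=e^{-(t-t_{n+3})A}q(t_{n+3})$. The multiplicative trace inequality and the smoothing of the semigroup give
$$\E|\partial_\nu w(t)|^2_{L^2(\Gamma)}\leq C\,\E\big(|w(t)|_1|w(t)|_2\big)\leq Ct_n^{-3/2}E_n,\qquad t\in J_n.$$
We multiply the equation $\partial_tw_\Gamma-\Delta_\Gamma w_\Gamma=-\partial_\nu w$ by $(t-t_{n+2})w_\Gamma$ and integrate over $J_n\times\Gamma$. Since $t-t_{n+2}\geq t_n/4$ on $I_n$, we obtain
\begin{align*}
t_n\E\int_{I_n}|w_\Gamma|^2_{H^1(\Gamma)}\,dt&\leq C\,\E\int_{J_n}\Big(|w_\Gamma|^2_{L^2(\Gamma)}+t_n^2|\partial_\nu w|^2_{L^2(\Gamma)}\Big)dt\\
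&\leq C\,\E\int_{J_n}|w_\Gamma|^2_{L^2(\Gamma)}\,dt+Ct_n^{3/2}E_n.
\end{align*}
By \eqref{en2}, $\E\int_{J_n}(|r|^2+t_n|r|_1^2)\,dt\leq Ct_n^2E_n$. Hence the resulting inequality remains true with $q_\Gamma$ in place of $w_\Gamma$ on both sides. Multiplying it by $t_n^{(N-1)/2}$, summing, and using \eqref{En}, we find
\begin{equation}\label{grad2}
\sum_nt_n^{(N+1)/2}\,\E\int_{I_n}|q_\Gamma|^2_{H^1(\Gamma)}\,dt\leq C(X+X_\Gamma).
\end{equation}

Finally, the first two sums in \eqref{Bn} show that, for $f\in\mathbb H^1$,
$$t_n^{N/2}|f|^2+t_n^{(N-1)/2}|f_\Gamma|^2_{L^2(\Gamma)}\leq B_n(f)+\frac1K\Big(t_n^{1+N/2}|f|_1^2+t_n^{(N+1)/2}|f_\Gamma|^2_{H^1(\Gamma)}\Big).$$
With \eqref{grad1} and \eqref{grad2}, this gives $X+X_\Gamma\leq\mathcal B+CK^{-1}(X+X_\Gamma)$. It suffices to take $K\geq2C$.
\end{proof}

We fix this value of $K$ from now on.

\begin{prop}\label{key}
There exist $C>0$ and a deterministic function $g:(0,T]\to\LL$, with $|g|_\infty\leq1$, whose two components are smooth for $t>0$ and zero for $t\geq t_0$, such that
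\begin{equation}\label{keyineq}
\E\int_0^Tt^{d/2}|\chi q|^2\,dt+\mathcal B\leq C\,\E\int_0^{t_0}\langle g,q\rangle^2\,dt
\end{equation}
for all $q_0\in\LL$ and all $\beta$ with $|\beta|_\infty\leq1$.
\end{prop}
\begin{proof}
Let $\kappa\in(0,1)$ be a parameter. The constants below are independent of $\kappa$ and $\beta$. Divide $I_n$ into intervals of equal length $\delta_n$, where $(\delta_n/t_n)^{1/2}\leq\kappa t_n^{N/2}$. Put $\widetilde g(t)=\varphi_n(t/\delta_n)$ on $I_n$. By density, we can choose $g$ on each $I_n$, with components in $C_c^\infty(I_n\times G)$ and $C_c^\infty(I_n\times\Gamma)$, so that
\begin{equation}\label{smooth}
|g|_\infty\leq1,\qquad\int_{I_n}|g-\widetilde g|^2\,dt\leq\kappa t_n^{1+N/2}.
\end{equation}
We set $g=0$ elsewhere.

Let $J=(t',t'+\delta_n)$ be one of the subintervals of $I_n$. Duhamel's formula from time $t_{n+3}$ gives
$$\E|q(t')|_{1/2}^2\leq Ct_n^{-1/2}E_n+CE_n\int_{t_{n+3}}^{t'}(t'-\tau)^{-1/2}\,d\tau\leq Ct_n^{-1/2}E_n.$$
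Since $|(e^{-\delta A}-I)f|^2\leq\delta^{1/2}|f|^2_{1/2}$ for $\delta>0$, we deduce from \eqref{en2} that
\begin{equation}\label{incr}
\E|q(t)-q(t')|^2\leq C(\delta_n/t_n)^{1/2}E_n\leq C\kappa t_n^{N/2}E_n,\qquad t\in J.
\end{equation}
The function $\widetilde g$ runs through one full period on $J$. Hence \eqref{dom} yields, almost surely,
\begin{align*}
\int_JB_n(q(t))\,dt&\leq C\int_J\Big(\langle\widetilde g(t),q(t')\rangle^2+|q(t)-q(t')|^2\Big)dt\\
&\leq C\int_J\Big(\langle g(t),q(t)\rangle^2+|g(t)-\widetilde g(t)|^2|q(t)|^2+|q(t)-q(t')|^2\Big)dt.
\end{align*}
We take expectations and sum over $J$ and $n$. By \eqref{en1}, \eqref{smooth}, \eqref{incr} and \eqref{En},
$$\mathcal B\leq C\,\E\int_0^{t_0}\langle g,q\rangle^2\,dt+C\kappa X.$$
By Lemma \ref{abs}, the last term is absorbed once $\kappa$ is fixed small enough.

It remains to bound the first term of \eqref{keyineq} by $C\mathcal B$. Its part over $(0,t_0)$ is at most $X$ if $d=N$, and at most $X_\Gamma$ if $d=N-1$. Its part over $(t_0,T)$ is at most $CE_0\leq CX$. Lemma \ref{abs} completes the proof.
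\end{proof}

\section{High-frequency estimates for arbitrary coefficients}\label{sec5}
This section prepares the lower bounds. The coefficients are arbitrary, $k$ is a large integer, and all constants are independent of $k$.

\subsection{A space of test data}
\begin{lm}\label{test}
Let $B$ be an open ball centered at a point of $\mathcal S$. For large $k$, there is a subspace $V_k\subset\mathbb H^1$ of dimension $n$, with $ck^d\leq n\leq Ck^d$, whose elements are supported in $B$ and satisfy
\begin{equation}\label{Vk}
|f|\leq C|\chi f|,\qquad|f|_1\leq Ck|f|,\qquad|f|_{-4}\leq Ck^{-4}|f|.
\end{equation}
\end{lm}
\begin{proof}
Take smooth local coordinates with origin at the center of $B$. If $d=N-1$, choose them so that $G$ is locally $\{x_N>0\}$. Let $\varphi$ be smooth and supported in the unit ball of $\mathbb R^N$, with $\partial_1^4\varphi(0)\neq0$. For a small fixed $\delta>0$, let $V_k$ consist of the restrictions to $\overline G$ of the functions
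$$f=k^{-4}\partial_1^4F,\qquad F(x)=\sum_i\alpha_i\varphi(kx-3i),\qquad\alpha_i\in\mathbb R,$$
where $i$ ranges over the points of $\mathbb Z^d\times\{0\}^{N-d}$ with $|i|\leq\delta k$.

The summands have disjoint supports. By scaling, $|f|^2$ and $|\chi f|^2$ are comparable to $k^{-d}\sum_i\alpha_i^2$, while $|F|^2$ and $k^{-2}|f|_1^2$ are bounded by a constant multiple of this quantity. The supports stay away from $\Gamma$ if $d=N$, and $\partial_1$ is tangent to $\Gamma$ if $d=N-1$. We can therefore integrate by parts four times in $x_1$, both in $G$ and on $\Gamma$, without boundary terms. This gives $|\langle f,h\rangle|\leq Ck^{-4}|F|\,|h|_4$ for $h\in\HH^4$, and hence the last bound in \eqref{Vk}.
\end{proof}

\begin{lm}\label{low}
Let $0\leq s\leq1$ and $m\geq0$. If $q_0\in V_k$ and $|q_0|=1$, then
$$|p(0)|_{-s}^2\geq ck^{-4-2s},\qquad\E\int_0^Tt^{2m}|p|^2\,dt\geq ck^{-6-4m}.$$
\end{lm}
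\begin{proof}
By \eqref{en2} and \eqref{Vk}, $\E|q(t)-q_0|^2\leq Ck^2t$. Hence there is $\delta>0$ such that $\E|\chi q(t)|^2\geq c$ for $t\leq2\delta k^{-2}$. Identity \eqref{pq} then gives $\E\langle p(t),q(t)\rangle\geq ck^{-2}$ for $t\leq\delta k^{-2}$. The first claim follows at $t=0$, since $|q_0|_s\leq Ck^s$. Since $\E|q(t)|^2\leq C$, we also have $\E|p(t)|^2\geq ck^{-4}$ for $t\leq\delta k^{-2}$. This implies the second claim.
\end{proof}

\subsection{The energy transferred by the noise}
Let $U(t):V_k\to\LL$ be the random operator $q_0\mapsto q(t)$. Put $\overline U(t)=e^{-tA}|_{V_k}$ and $R=U-\overline U$. Then
\begin{equation}\label{duh}
R(t)=\int_0^te^{-(t-\tau)A}a(\tau)U(\tau)\,d\tau+\int_0^te^{-(t-\tau)A}\beta(\tau)U(\tau)\,dW(\tau),
\end{equation}
and \eqref{Vk} gives
\begin{equation}\label{omega}
\|\overline U(t)\|\leq\omega_k(t):=C(1+k^2t)^{-2},\qquad0\leq t\leq T.
\end{equation}
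The next estimate bounds the operator norm inside the expectation. This is what allows us to treat random coefficients.

\begin{prop}\label{op}
For every $\vartheta>0$, we have $\sup_{t\leq T}\E\|R(t)\|^2\leq C_\vartheta k^{-2+\vartheta}$.
\end{prop}
\begin{proof}
Define $H=R^*R+k^{-2}I$ on $V_k$, and put $\gamma=1+k\omega_k$. Then $\int_0^T\gamma^2dt\leq C$. For $f\in V_k$,
$$|Rf|\leq\langle Hf,f\rangle^{1/2},\qquad|Uf|\leq|Rf|+\omega_k|f|\leq\gamma\langle Hf,f\rangle^{1/2}.$$
It\^o's formula gives $dH=H_1\,dt+H_2\,dW(t)$, where $H_1,H_2$ are symmetric and
\begin{align*}
\langle H_1f,f\rangle&=-2|A^{1/2}Rf|^2+2\langle aUf,Rf\rangle+|\beta Uf|^2\leq C\gamma^2\langle Hf,f\rangle,\\
|\langle H_2f,f\rangle|&=2|\langle\beta Uf,Rf\rangle|\leq C\gamma\langle Hf,f\rangle.
\end{align*}
In particular, $H_2=H^{1/2}SH^{1/2}$ with $S$ symmetric and $\|S\|\leq C\gamma$. For an integer $l\geq2$, the drift of $\tr H^l$ is
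$$l\tr(H^{l-1}H_1)+\frac l2\sum_{r=1}^{l-1}\tr(H^rSH^{l-r}S).$$
The first term is at most $Cl\gamma^2\tr H^l$. In an eigenbasis of $H$, with eigenvalues $x_i>0$, we have
$$\tr(H^rSH^{l-r}S)=\sum_{i,j}x_i^rx_j^{l-r}S_{ij}^2\leq\sum_{i,j}(x_i^l+x_j^l)S_{ij}^2\leq2\|S\|^2\tr H^l.$$
Thus $\exp(-Cl^2\int_0^t\gamma^2d\tau)\tr H(t)^l$ is a nonnegative local supermartingale, with initial value $nk^{-2l}$. It follows that
$$\E\|R(t)\|^2\leq\big(\E\tr H(t)^l\big)^{1/l}\leq e^{Cl}n^{1/l}k^{-2}.$$
We conclude by taking $l\geq d/\vartheta$.
\end{proof}

In what follows, $(q_i,p_i,P_i)$, $1\leq i\leq n$, are the adjoint solutions whose initial data $q_i(0)$ form an orthonormal basis of $V_k$. We set
$$\mathcal R_k=\E\int_0^T\|\Lambda^{-1/2}\chi R(t)\|_{\HS}^2\,dt.$$

\begin{prop}\label{up}
For every $\vartheta>0$,
\begin{gather}
\sum_{i=1}^n\E\int_0^T\big(|p_i|^2+|P_i|^2\big)\,dt\leq Cnk^{-6}+C\mathcal R_k,\label{up1}\\
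\mathcal R_k\leq C_\vartheta\,k^{\max\{0,d-4\}-2+\vartheta}\log k.\label{up2}
\end{gather}
Moreover, if $d<4$, then
\begin{equation}\label{fin}
\int_0^T\|\Lambda^{-1/2}\chi e^{-tA}\|_{\HS}^2\,dt<\infty.
\end{equation}
\end{prop}
\begin{proof}
Put $\overline p_i(t)=\int_t^Te^{-(\tau-t)A}\chi e^{-\tau A}q_i(0)\,d\tau$. By \eqref{omega}, $|\overline p_i(t)|\leq Ck^{-2}(1+k^2t)^{-1}$, so that $\int_0^T|\overline p_i|^2dt\leq Ck^{-6}$. The pair $(p_i-\overline p_i,P_i)$ solves \eqref{p} with $F=a\overline p_i+\chi Rq_i(0)$. Hence \eqref{up1} follows from \eqref{en3}.

Let $Z$ be a bounded operator with values in $\LL$. We have $\Lambda^{-1}=2\int_0^\infty e^{-2\tau}e^{-2\tau A}d\tau$, and $|e^{-\tau A}f|$ is nonincreasing in $\tau$. Therefore
$$\int_0^T\|\Lambda^{-1/2}\chi e^{-tA}Z\|_{\HS}^2\,dt\leq C\int_0^T\!\!\int_0^T\|e^{-\tau A}\chi e^{-tA}Z\|_{\HS}^2\,d\tau\,dt.$$
Lemma \ref{spec}, applied to either $e^{-\tau A}\chi$ or $\chi e^{-tA}$, bounds the last integrand by $C\|Z\|^2(t+\tau)^{-d/2}$. Taking $Z=I$ proves \eqref{fin}. If $Z$ is defined on $V_k$, the integrand is also at most $n\|Z\|^2$, and hence at most $C\|Z\|^2(k^{-2}+t+\tau)^{-d/2}$. In that case,
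$$\int_0^T\|\Lambda^{-1/2}\chi e^{-tA}Z\|_{\HS}^2\,dt\leq C\|Z\|^2k^{\max\{0,d-4\}}\log k.$$
We now insert \eqref{duh} in the definition of $\mathcal R_k$. We use the Cauchy--Schwarz inequality for the drift, It\^o's isometry for the stochastic integral, and Fubini's theorem. The last bound, applied pathwise to $Z=a(\tau)U(\tau)$ and $Z=\beta(\tau)U(\tau)$, then gives
$$\mathcal R_k\leq Ck^{\max\{0,d-4\}}\log k\int_0^T\E\|U(\tau)\|^2\,d\tau.$$
By \eqref{omega} and Proposition \ref{op}, this integral is at most $C_\vartheta k^{-2+\vartheta}$. This proves \eqref{up2}.
\end{proof}

\subsection{Observation at a positive distance}
\begin{lm}\label{dav}
Let $B$ be a ball with $\overline B\cap\overline{G_0}=\emptyset$. Let $\psi\in C^\infty(\mathbb R^N)$ equal $0$ on $B$ and $1$ on $G_0$. For all $q_0\in\LL$, $\alpha\geq1$ and $\tau\in(0,T)$,
\begin{gather}
\E|e^{\alpha\psi}q(\tau)|^2\leq e^{C\alpha^2\tau}|e^{\alpha\psi}q_0|^2,\label{dav1}\\
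\E\int_{Q_0}p^2\,dx\,dt\leq Ce^{C\alpha^2\tau-2\alpha}|e^{\alpha\psi}q_0|^2+C\,\E|q(\tau)|^2.\label{dav2}
\end{gather}
\end{lm}
\begin{proof}
Multiplication by $e^{\pm2\alpha\psi}$ preserves $\mathbb H^1$. Expanding the quadratic form, we get
$$\langle A^{1/2}f,A^{1/2}(e^{\pm2\alpha\psi}f)\rangle\geq-C\alpha^2|e^{\pm\alpha\psi}f|^2 .$$
It\^o's formula and Gronwall's lemma give \eqref{dav1}.

Let $y$ be the state with $Y_0=0$, $\xi=v=0$ and a control $u$ of norm one. The same argument gives $\E|e^{-\alpha\psi}y(t)|^2\leq e^{C\alpha^2t-2\alpha}$. We also have $\E|y(t)|^2\leq C$. By \eqref{dual},
$$\E\int_{Q_0}up\,dx\,dt=\E\int_0^\tau\langle\chi e^{-\alpha\psi}y,e^{\alpha\psi}q\rangle\,dt+\E\int_\tau^T\langle\chi y,q\rangle\,dt.$$
We estimate the two integrals by the Cauchy--Schwarz inequality, using \eqref{dav1} in the first and \eqref{en1} in the second. Taking the supremum over $u$ gives \eqref{dav2}.
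\end{proof}

\section{Main results: Proofs of Theorems \ref{thmA}, \ref{thmB} and \ref{thmC}}\label{sec6}
We begin with the example and then turn to the lower bounds.

\begin{proof}[Proof of Theorem \ref{thmA}]
\emph{Step 1: The noise.} Define
\begin{align*}
w(t)&=\int_{T/2}^te^{-(t-\tau)A}(\chi_{G_0},0)\,d\tau,&&T/2\leq t\leq T,\\
\phi(t)&=\int_{T/2}^Te^{-(\tau-t)A}\chi w(\tau)\,d\tau,&&0\leq t\leq T/2.
\end{align*}
By Lemma \ref{pos}, $\phi(T/2)$ is nonnegative and nonzero. By the same lemma, $\phi(t)=e^{-(T/2-t)A}\phi(T/2)$ is smooth and bounded below by some $c_0>0$ on $[0,T/4]\times\overline G$. With $g$ from Proposition \ref{key}, we set
$$\beta=(a_2,b_2)=\varepsilon c_0\,g/\phi\quad\text{for }0<t<t_0,\qquad\beta=0\quad\text{for }t\geq t_0.$$
This coefficient has the stated size, regularity and support. Since $g$ was chosen independently of $\beta$, inequality \eqref{keyineq} applies to it.

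Put $\zeta(q_0)=\langle\phi(T/2),q(T/2)\rangle$. Duhamel's formula gives
$$\zeta(q_0)=\langle\phi(0),q_0\rangle+\varepsilon c_0\int_0^{t_0}\langle g,q\rangle\,dW(t).$$
It\^o's isometry and \eqref{keyineq} therefore yield
\begin{equation}\label{zeta}
\E\int_0^Tt^{d/2}|\chi q|^2\,dt+\mathcal B\leq C\,\E\,\zeta(q_0)^2.
\end{equation}

\emph{Step 2: The contribution of the data.} Let $\mathcal N$ denote the bracket on the right of \eqref{cost}. Take $v=0$ if $d\leq3$, and $v=-\beta e^{-tA}Y_0$ if $d\geq4$. Let $y^0$ be the state with this $v$ and with $u=0$. We claim that
\begin{equation}\label{claim}
\Big|\E\int_0^T\langle\chi y^0,q\rangle\,dt\Big|^2\leq C\mathcal N^2\,\E\,\zeta(q_0)^2.
\end{equation}

Write $y^0=e^{-tA}Y_0+\rho$. Then $\rho(0)=0$ and
$$d\rho+A\rho\,dt=\xi\,dt+(\beta\rho+\beta e^{-tA}Y_0+v)\,dW(t).$$
By Duhamel's formula and Gronwall's lemma,
$$\E|\rho(t)|^2\leq C\Big(\int_0^t\big(\E|\xi(\tau)|^2\big)^{1/2}d\tau\Big)^2+Ct|Y_0|^2,$$
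and the last term is absent if $d\geq4$. For the first term we use Hardy's inequality, noting that $d/2\leq2m_d+2$. For the second we use the integrability of $t^{1-d/2}$ when $d\leq3$. We obtain
\begin{equation}\label{rho}
\E\int_0^Tt^{-d/2}|\rho|^2\,dt\leq C\mathcal N^2.
\end{equation}

Next, put $y_j=\langle Y_0,e_j\rangle$ and split $e^{-tA}Y_0=y^-(t)+y^+(t)$. For $t\in I_n$, the part $y^-(t)$ consists of the modes with $\lambda_j\leq1/t_n$. For $t>t_0$, we take $y^-(t)=0$. The $j$th mode occurs in $y^+(t)$ only if $t\geq t_0/(2\lambda_j)$. Hence
\begin{equation}\label{high}
\int_0^Tt^{-d/2}|y^+|^2\,dt\leq C\sum_j\lambda_j^{d/2}y_j^2\int_0^Te^{-2(\lambda_j-1)t}\,dt\leq C\sum_j\lambda_j^{d/2-1}y_j^2\leq C\mathcal N^2.
\end{equation}
For $y^-$, the Cauchy--Schwarz inequality and the third sum in \eqref{Bn} give
\begin{equation}\label{lowf}
\Big|\E\int_0^T\langle\chi y^-,q\rangle\,dt\Big|^2\leq\mathcal B\sum_nt_n^{1/2}\sum_{\lambda_j\leq1/t_n}\lambda_j^{(d-1)/2}y_j^2\leq C\mathcal B\sum_j\lambda_j^{d/2-1}y_j^2 .
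\end{equation}
We pair $\rho+y^+$ with $\chi q$ by means of \eqref{rho}, \eqref{high} and \eqref{zeta}. Together with \eqref{lowf} and \eqref{zeta}, this proves \eqref{claim}.

\emph{Step 3: The control.} By \eqref{claim}, the map $\zeta(q_0)\mapsto-\E\int_0^T\langle\chi y^0,q\rangle\,dt$ is a well-defined bounded linear functional on a subspace of $L^2(\Omega,\mathcal F_{T/2},\mathbb P)$. Hence there is an $\mathcal F_{T/2}$-measurable $\eta$ such that $\E\eta^2\leq C\mathcal N^2$ and
$$\E[\eta\,\zeta(q_0)]=-\E\int_0^T\langle\chi y^0,q\rangle\,dt\qquad\text{for all }q_0\in\LL.$$
The control $u=\eta\chi_{(T/2,T)}$ is adapted, and \eqref{cost} holds. Since $\beta=0$ on $(T/2,T)$, we have $y=y^0+\eta w$ and $q(t)=e^{-(t-T/2)A}q(T/2)$ on this interval. Before $T/2$, we have $y=y^0$. By the definition of $\phi$,
$$\E\int_0^T\langle\chi y,q\rangle\,dt=\E\int_0^T\langle\chi y^0,q\rangle\,dt+\E[\eta\,\zeta(q_0)]=0.$$
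Proposition \ref{red} completes the proof of Theorem \ref{thmA}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
(i) Suppose that the set is not meagre. Proposition \ref{nec}, with $\mathcal X=\HH^s\times\{0\}$, gives $|p(0)|_{-s}^2\leq C\E\int_0^T(|p|^2+|P|^2)\,dt$. We sum this inequality over an orthonormal basis of $V_k$. By Lemma \ref{low} and \eqref{up1},
\begin{equation}\label{contr}
k^{-4-2s}\leq Ck^{-6}+Ck^{-d}\mathcal R_k.
\end{equation}
By \eqref{up2}, the right-hand side is at most $C_\vartheta k^{-2-\min\{d,4\}+\vartheta}\log k$. Letting $k\to\infty$ and then $\vartheta\to0$, we get $s\geq\min\{1,d/2-1\}$. This contradicts the assumption on $s$.

(ii) Suppose that every such source is insensitizable with $v=0$. By Proposition \ref{nec},
\begin{equation}\label{obsm}
\E\int_0^Tt^{2m}|p|^2\,dt\leq C\,\E\int_{Q_0}p^2\,dx\,dt.
\end{equation}
Choose the ball in Lemma \ref{test} so that $\overline B\cap\overline{G_0}=\emptyset$. Fix $\vartheta\in(0,1)$, and put
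$$\tau=k^{-\vartheta},\qquad L=k^{2\vartheta},\qquad\mathcal E(t)=\sum_{i=1}^n\E|q_i(t)|^2.$$
Lemma \ref{spec} gives
$$\sum_i|q_i|_1^2\geq L\Big(\sum_i|q_i|^2-\sum_{\lambda_j\leq L}|U^*e_j|^2\Big)\geq L\sum_i|q_i|^2-CL^{1+N/2}\|U\|^2.$$
Thus It\^o's formula yields $\mathcal E'\leq-L\mathcal E+CL^{1+N/2}\E\|U\|^2$ for large $k$. On $[\tau/2,\tau]$, we have $\E\|U\|^2\leq C_\vartheta k^{-2+\vartheta}$ by \eqref{omega} and Proposition \ref{op}. Hence
$$\mathcal E(\tau)\leq Cne^{-L\tau/2}+C_\vartheta L^{N/2}k^{-2+\vartheta}\leq C_\vartheta k^{-2+(N+1)\vartheta}.$$
We apply \eqref{dav2} with $\alpha=\tau^{-1/2}$, noting that $e^{\alpha\psi}q_i(0)=q_i(0)$. Summing \eqref{obsm} over the basis and using Lemma \ref{low}, we obtain
$$ck^{d-6-4m}\leq Cn\exp(-2k^{\vartheta/2})+C\mathcal E(\tau)\leq C_\vartheta k^{-2+(N+1)\vartheta}.$$
Letting $k\to\infty$ and then $\vartheta\to0$ gives $m\geq d/4-1$. This contradiction completes the proof of Theorem \ref{thmB}.
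\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
(i) Here $q$ and $p$ are deterministic and $P=0$. By Proposition \ref{nec}, it suffices to show that, for small $M>0$, there is no constant $C$ such that
\begin{equation}\label{obsM}
\int_0^Te^{-2M/t}|p|^2\,dt\leq C\int_{Q_0}p^2\,dx\,dt\qquad\text{for all }q_0\in\LL.
\end{equation}

Take a ball $B$, centered in $\OO\cup\OO_\Gamma$, with $\overline B\cap\overline{G_0}=\emptyset$. Let $f$ be the characteristic function of $B\cap(\OO\cup\OO_\Gamma)$, normalized in $\LL$. It has no continuous representative on the connected set $\overline G$, so $f\notin\bigcap_s\HH^s$. By the eigenvalue count in Lemma \ref{spec}, there is $b>0$ such that $\langle f,e_j\rangle^2\geq\lambda_j^{-b}$ for infinitely many $j$. For such a large $j$ and a small fixed $\delta>0$, put
$$\lambda=\lambda_j-1,\quad h=\frac{\log2}\lambda,\quad l=\lfloor\delta\sqrt\lambda\rfloor,\quad\tau=4lh,\quad q_0=\big[4e^{-hA}(I-e^{-hA})\big]^lf.$$

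We first bound the right-hand side of \eqref{obsM}. By the spectral theorem,
$$|q(\tau)|\leq\max_{0\leq x\leq1}\big[4x^5(1-x)\big]^l\leq(2/3)^l.$$
Also, $q_0$ is a combination of the vectors $e^{-ihA}f$, $l\leq i\leq2l$, whose coefficients have absolute sum $8^l$. Thus \eqref{dav1} gives $|e^{\alpha\psi}q_0|^2\leq64^le^{C\alpha^2\tau}$. We use \eqref{dav2} with $\alpha$ equal to a small multiple of $1/\tau$, and obtain
$$\int_{Q_0}p^2\,dx\,dt\leq C\,64^le^{-c/\tau}+C(2/3)^{2l},$$
with $c$ independent of $\delta$. Since $\tau\leq3\delta/\sqrt\lambda$, we can fix $\delta$ so that this is at most $Ce^{-c_1\sqrt\lambda}$ for some $c_1>0$.

We now bound the left-hand side from below. The spectral multiplier defining $q_0$ takes values in $[0,1]$ and equals $1$ at $\lambda$. Since $f=\chi f$, it follows that
$$|q(t)|\leq1,\qquad|\chi q(t)|\geq\langle q(t),f\rangle\geq\lambda_j^{-b}e^{-\lambda t}.$$
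By \eqref{pq}, $|p(t)|\geq c\lambda^{-2b-1}e^{-2\lambda t}$ for $t\leq T/2$. Integrating over $\sqrt{M/\lambda}<t<2\sqrt{M/\lambda}$, we get
$$\int_0^Te^{-2M/t}|p|^2\,dt\geq c\sqrt M\,\lambda^{-4b-5/2}e^{-10\sqrt{M\lambda}}.$$
Letting $j\to\infty$ contradicts \eqref{obsM} for $M=M_0=(c_1/20)^2$.

(ii) If the set is not meagre, then \eqref{contr} holds with $s=0$ and $d=2$. It is therefore enough to prove that $k^2\mathcal R_k\to0$.

For deterministic $f\in\LL$, put $\Psi_k(t,f)=k^2\E|R(t)^*f|^2$. For fixed $t$, the vectors
$$f_1(\tau)=a(\tau)e^{-(t-\tau)A}f,\qquad f_2(\tau)=\beta(\tau)e^{-(t-\tau)A}f$$
are deterministic. They depend continuously on $\tau\in[0,t]$, because $a$ and $\beta$ are bounded and continuous with values in $\LL$. Taking adjoints in \eqref{duh}, we get
\begin{equation}\label{Psi}
\Psi_k(t,f)\leq C\sum_{i=1}^2\int_0^t\Big(k^2|\overline U(\tau)^*f_i(\tau)|^2+\Psi_k(\tau,f_i(\tau))\Big)d\tau.
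\end{equation}
By \eqref{omega} and Gronwall's lemma for $\sup_{|f|\leq1}\Psi_k(t,f)$, we have $\Psi_k(t,f)\leq C|f|^2$.

By \eqref{Vk}, $|\overline U(\tau)^*h|\leq Ck^{-4}|h|_4$ for $h\in\HH^4$. Moreover, $\|\overline U(\tau)\|\leq1$, the space $\HH^4$ is dense, and $f_i([0,t])$ is compact. Hence $\sup_\tau|\overline U(\tau)^*f_i(\tau)|\to0$ as $k\to\infty$. Since $k^2\int_0^T\omega_k\,d\tau\leq C$, the contribution of $\overline U$ in \eqref{Psi} tends to zero. By the reverse Fatou lemma, $\Psi=\limsup_k\Psi_k$ satisfies
$$\Psi(t,f)\leq C\sum_{i=1}^2\int_0^t\Psi(\tau,f_i(\tau))\,d\tau.$$
Iteration gives $\Psi(t,f)\leq C(Ct)^l|f|^2/l!$ for every $l$. Thus $\Psi=0$.

Finally, put $f^j=\chi\Lambda^{-1/2}e_j$. Then $k^2\mathcal R_k=\sum_j\int_0^T\Psi_k(t,f^j)\,dt$, and each term tends to zero. By \eqref{Psi}, the $j$th term is at most
$$C\int_0^T\!\!\int_0^t\big(1+k^2\omega_k(\tau)^2\big)|e^{-(t-\tau)A}f^j|^2\,d\tau\,dt\leq C\int_0^T|e^{-tA}f^j|^2\,dt.$$
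These bounds are summable in $j$ by \eqref{fin}. Dominated convergence gives $k^2\mathcal R_k\to0$, which completes the proof of Theorem \ref{thmC}.
\end{proof}

\section{Conclusion and further comments}\label{sec7}
We have examined the hypotheses \eqref{known} from two sides. If the closure of the control region does not cover the observation set, a result valid for all coefficients needs an exponential weight on the sources. For a suitable noise, a polynomial weight is enough, and Corollary \ref{cor} gives the sharp thresholds. In particular, all initial data in $\LL$ can be insensitized for some coefficients exactly when the observation set has dimension at most two.

The following questions are not settled by our results.
\begin{enumerate}
\item For $d\geq5$, the best Sobolev exponent for the initial data lies between $1$ and $d/2-1$. By Remark \ref{cap}, it equals $1$ when $\OO=G$ and $\OO_\Gamma=\Gamma$. We do not know its value for general observation sets.
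\item For $d\geq4$ and $Y_0\neq0$, the proof of Theorem \ref{thmA} uses the diffusion control $v=-\beta e^{-tA}Y_0$. Can the exponent $s_d$ be reached with the drift control alone?
\item The noise of Theorem \ref{thmA} oscillates faster and faster as $t\to0$. By Theorem \ref{thmC}(ii), no deterministic noise that is continuous in time can replace it when $d=2$. The case $d=1$, which is boundary observation in a planar domain, is not covered by that obstruction.
\item It would be interesting to find the supremum of the admissible constants $M_0$ in Theorem \ref{thmC}(i) in terms of the geometry of $G_0$, $\OO$ and $\OO_\Gamma$.
\end{enumerate}

\end{document}
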